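\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}

\title{The sharp threshold and error exponent of bias-adjusted spectral clustering in multi-layer stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study spectral clustering of the bias-adjusted sum of squared adjacency matrices in a sparse block model with $n$ nodes, $L$ layers and density $\rho$. Lei and Lin proved a polynomial error bound for this method when $Ln^2\rho^2\gtrsim\log(L+n)$. We show that the spectral embedding becomes consistent exactly when the smallest signal eigenvalue, which is of order $Ln^2\rho^2$, crosses
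\[
\max\Big\{\frac{2\log n}{\log(L\log n)},\ \sqrt{\frac{2\log n}{\log\log n}}\Big\}.
\]
Everywhere above this threshold the clustering error is exponentially small. We find its exponent, including the constant, and the threshold for exact recovery. After a trimming step, the same exponent is attained whenever $Ln^2\rho^2\to\infty$. The proofs rest on sharp operator norm asymptotics and a row-wise eigenvector expansion for a sparse matrix with dependent entries.
\end{abstract}

\section{Introduction}

Many network data sets consist of several graphs on one set of nodes, for instance co-expression networks of the same genes at different ages. The multi-layer stochastic block model (SBM) of \citet{HLL} describes such data by $K$ communities shared by all layers, with connection probabilities that change from layer to layer. When the layers are assortative, the communities can be estimated from the sum of the adjacency matrices \citep{PC}. In general that sum may carry no signal. \citet{LL} proposed to add the squares of the adjacency matrices, delete the diagonal, and apply spectral clustering.

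The performance of this method is governed by $\mu=Ln^2\rho^2$, where $\rho$ is the edge density. For $n\rho=O(1)$ and $\mu\ge C\log(L+n)$, Theorem 1 of \citet{LL} bounds the proportion of mis-clustered nodes by
\begin{equation}\label{eq:LL}
C\Big(\frac1{n^2}+\frac{\log(L+n)}{\mu}\Big).
\end{equation}

Later work has addressed both the condition and the conclusion. \citet{LZZ} gave low-degree evidence that polynomial-time methods need $\mu\gtrsim1$ up to logarithmic factors. \citet{Xie} proved exact recovery for a family of estimators containing this one, assuming that $\mu\gg\log^2n$, that $L$ is at most polynomial in $n$, and that every layer has a well-conditioned block matrix. In bipartite models with independent entries, \citet{Braun} obtained exact recovery at the analogue of $\mu\gtrsim\log n$. For tensor block models with independent entries, \citet{VL} removed the logarithm by thinning and trimming the data. Their conclusion is weak consistency, and for an $n\times n\times L$ array it requires $L\ge n^{c}$. For a single trimmed adjacency matrix, \citet{Zhang} found the exact error exponent of spectral clustering. To our knowledge, neither the threshold nor the error rate of the Lei--Lin estimator was known.

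Our main contribution, in Section~\ref{sec:main}, determines both. The $\log(L+n)$ in the density condition is replaced by an explicit threshold $\tau=o(\log n)$ with a sharp constant. The bound \eqref{eq:LL} is replaced by $e^{-c\mu}$, and by $e^{-(1+o(1))J}$ with a matching lower bound under a non-degeneracy condition. In particular, under the density condition of \citet{LL}, no node is mis-clustered once rows are assigned to their nearest centers. We also show that trimming removes the threshold, with no growth condition relating $L$ to $n$ and no loss in the exponent.

A second contribution, in Section~\ref{sec:tools}, is a pair of results on the spectrum and eigenvectors of the bias-adjusted matrix. In a sparse graph with independent edges, the extreme noise eigenvalues come from stars \citep{KS,BBK}. Squaring makes the entries dependent and creates a competing source, namely cliques of the kind found in random intersection graphs \citep{BK}. We show that these are the only two sources and that they do not reinforce each other.

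\section{Spectral Community Estimation in Multi-Layer SBM}

We observe symmetric matrices $A_1,\dots,A_L$ with zero diagonals and independent entries
\[
A_{\ell,ij}\sim\mathrm{Bernoulli}(\rho B_{\ell,\theta_i\theta_j}),\qquad 1\le i<j\le n,\quad 1\le\ell\le L,
\]
where $\theta\in\{1,\dots,K\}^n$ and each $B_\ell\in[0,1]^{K\times K}$ is symmetric. The loss of an estimate is $\err(\hat\theta)=\min_\pi n^{-1}\#\{i:\pi(\hat\theta_i)\ne\theta_i\}$, with $\pi$ ranging over permutations of the labels. Put $d=n\rho$, so that $\mu=Ld^2$. Limits are taken as $n\to\infty$, and $L,\rho,B_\ell,\theta$ may depend on $n$. ``With high probability'' (whp) means with probability tending to one.

\subsection{The estimator and its population version}

The bias-adjusted matrix is
\[
S=\sum_{\ell=1}^L\big(A_\ell^2-\mathrm{diag}(A_\ell^2)\big).
\]
Let $\hat U\in\mathbb R^{n\times K}$ hold its $K$ leading eigenvectors. Our results hold whether eigenvalues are ordered by value or by absolute value. The estimate $\hat\theta$ is a \emph{$\kappa$-approximate} K-means solution for the rows of $\hat U$: a set of labels and centers whose objective is at most $\kappa$ times the minimum, for a fixed $\kappa\ge1$. We call a solution \emph{proper} if every row is assigned to a nearest center. Exact minimizers are proper, and one reassignment pass makes any solution proper without increasing its objective.

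Let $\Theta\in\{0,1\}^{n\times K}$ be the membership matrix, $n_a$ the size of community $a$, and $N=\mathrm{diag}(n_1,\dots,n_K)$. The signal in $S$ is
\[
\bar S=\sum_\ell(\rho\Theta B_\ell\Theta^T)^2=\Theta G\Theta^T,\qquad G=\rho^2\sum_\ell B_\ell NB_\ell .
\]
Write $U=\Theta N^{-1/2}$, $E=S-\bar S$, and $\lambda=\lambda_K(\bar S)$ for the $K$th largest eigenvalue of $\bar S$.

\subsection{From wedges to cliques and stars}\label{sec:wedge}

A \emph{wedge} is a path $i-k-j$ on three distinct nodes with both edges in one layer. The entry $S_{ij}$ counts the wedges with ends $i$ and $j$. Let $\cN_{\ell k}$ be the set of neighbors of $k$ in layer $\ell$ and $d_{\ell k}$ its size. Any two members of $\cN_{\ell k}$ are joined by a wedge, so we call these sets, indexed by $(\ell,k)$, \emph{cliques}. Put
\[
\Delta=\max_{\ell,k}d_{\ell k},\qquad r_i=\sum_jS_{ij},\qquad r_{\max}=\max_ir_i .
\]
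Heuristically, the largest clique produces an eigenvalue near $\Delta$, and the star around the largest row produces one near $\sqrt{r_{\max}}$. Equating each with $\lambda$ suggests the threshold
\begin{equation}\label{eq:tau}
\tau=\max(\tau_1,\tau_2),\qquad \tau_1=\frac{2\log n}{\log(L\log n)},\qquad \tau_2=\sqrt{\frac{2\log n}{\log\log n}} .
\end{equation}
The clique term $\tau_1$ is the larger one if and only if $\log(L\log n)\le\sqrt{2\log n\log\log n}$.

\subsection{A trimmed variant}\label{sec:trim}

Call a clique \emph{big} if its size exceeds $\mu^{0.9}$, and a node \emph{heavy} if $r_i>\mu^{1.9}$. Let $S^{\rm big}$ be the part of $S$ contributed by big cliques, and
\[
\cT=\big\{i:\ i\text{ is heavy, or }(S^{\rm big}\one)_i>\mu/\sqrt{\log\mu}\big\}.
\]
The trimmed matrix $S^{\rm tr}$ is $S$ with the rows and columns in $\cT$ set to zero. Remark~\ref{rem:data} gives data-driven cutoffs.

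\section{Sharp consistency of bias-adjusted spectral clustering}\label{sec:main}

We keep the structural assumptions and the sparse regime of \citet[Theorem 1]{LL}.

\begin{assumption}\label{as:1}
$K\ge2$ is fixed. For constants $0<c_0\le1\le C_0$, we have $\min_an_a\ge c_0n$, $\lambda_K(\sum_\ell B_\ell^2)\ge c_0L$ and $d\le C_0$.
\end{assumption}

It follows that the entries of $\bar S$ lie in $[0,\mu/n]$ and that $c_0^3\mu\le\lambda\le\|\bar S\|\le\mu$. The next condition is used only to identify the constant in the error exponent.

\begin{assumption}\label{as:2}
Every entry of $\sum_\ell B_\ell^2$ is at least $c_0L$.
\end{assumption}

For $t\in\mathbb R^K$ define
\[
\psi_{\ell b}(t)=\sum_{b'}\rho n_{b'}B_{\ell,bb'}(e^{t_{b'}}-1),\qquad
\Lambda_a(t)=\sum_{\ell,b}\rho n_bB_{\ell,ab}\big(e^{\psi_{\ell b}(t)}-1\big).
\]
Thus $\Lambda_a$ is the cumulant function of a compound Poisson approximation to the numbers of wedges from a node of community $a$ into each community. With $e_a$ the $a$th coordinate vector, set
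\[
w_{ab}=nN^{-1}G^{-1}N^{-1}(e_b-e_a),\qquad \gamma_{ab}=\frac{n}{2n_b}-\frac n{2n_a},\qquad
J=\min_{a\ne b}\ \sup_{s\ge0}\{s\gamma_{ab}-\Lambda_a(sw_{ab})\}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:1} holds and $\lambda\ge(1+\epsilon)\tau$ for a fixed $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] $\|\hat U\hat U^T-UU^T\|_F^2=O_P(\mu^{-1}+n^{-2})$, and $\kappa$-approximate solutions have $\err(\hat\theta)=O_P(\mu^{-1})$.
\item[(b)] Whp every proper $\kappa$-approximate solution has $\err(\hat\theta)\le e^{-c\mu}$, where $c=c(c_0,C_0,K)>0$.
\item[(c)] If Assumption~\ref{as:2} also holds, then $J\asymp\mu$, and proper $\kappa$-approximate solutions satisfy
\begin{align*}
\err(\hat\theta)&=\exp\{-(1+o_P(1))J\}&&\text{if }J\le(1-\epsilon)\log n,\\
\err(\hat\theta)&=0\quad\text{whp}&&\text{if }J\ge(1+\epsilon)\log n.
\end{align*}
\end{enumerate}
\end{theorem}

By (b), $\mu\ge C\log n$ with $C$ large gives exact recovery under Assumption~\ref{as:1} alone. At $\mu\asymp\log n$ the bound \eqref{eq:LL} does not tend to zero. The next theorem shows that the constant in front of $\tau$ cannot be lowered.

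\begin{theorem}\label{thm:conv}
Suppose Assumption~\ref{as:1} holds, $\mu\to\infty$ and $\lambda\le(1-\epsilon)\tau$ for a fixed $\epsilon\in(0,1)$. If $u$ is a unit eigenvector of $\bar S$ with eigenvalue $\lambda$, then $\|\hat U^Tu\|^2=O_P(\mu^{-1})$. Hence $\|\hat U\hat U^T-UU^T\|\to1$ in probability. Moreover, whp some proper $2K$-approximate solution has $\err(\hat\theta)\ge c$, for a constant $c>0$.
\end{theorem}

The obstruction involves very few nodes, and removing them does not change the exponent.

\begin{theorem}\label{thm:trim}
Suppose Assumption~\ref{as:1} holds and $\mu\to\infty$. If $\hat U$ is computed from $S^{\rm tr}$, then statements (a)--(c) of Theorem~\ref{thm:main} hold.
\end{theorem}

The three theorems are proved in Appendix~\ref{app:clust}, from the results of Section~\ref{sec:tools}.

\begin{example}[Layers of unknown sign]
In the model of \citet{LZZ} there are two equal communities, and each layer has within- and between-community probabilities $(3p/2,p/2)$ or $(p/2,3p/2)$. Then $\lambda=Ln^2p^2/4$, so the threshold is $Ln^2p^2=4\tau$. If $np\to0$, then for bounded $t$,
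\[
\Lambda_1(t)=Ln^2p^2\{\tfrac58(e^{t_1}-1)+\tfrac38(e^{t_2}-1)+o(1)\}.
\]
Since $\gamma_{12}=0$ and $w_{12}\propto e_2-e_1$, we get $J\sim(1-\sqrt{15}/4)Ln^2p^2$. Exact recovery begins at $Ln^2p^2=4(4+\sqrt{15})\log n$.
\end{example}

\begin{remark}[Scope]
Theorem~\ref{thm:conv} says that below $\tau$ the embedding loses a signal direction, and that no guarantee can cover all constant-factor K-means solutions. It does not say that a particular K-means solver must fail. Also, our probabilities are $1-o(1)$, whereas \eqref{eq:LL} holds with probability $1-O((L+n)^{-1})$.
\end{remark}

\begin{remark}[Data-driven trimming]\label{rem:data}
The proof of Theorem~\ref{thm:trim} uses only the orders of magnitude of the three cutoffs. By \eqref{eq:EU} below, the average row sum of $S$ lies whp in $[\lambda/2,2\mu]$. Rounded to a power of two, it takes whp one of boundedly many deterministic values of order $\mu$. By a union bound, it may replace $\mu$ in Section~\ref{sec:trim}.
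\end{remark}

\section{Operator Norm and Eigenvector Bounds}\label{sec:tools}

\subsection{The norm of the noise}

Let $S^\circ$ count the wedges whose clique is not big and whose two ends are not heavy, and put $S^\star=S-S^\circ$. For a vector $x$, let $|x|$ be its entry-wise absolute value.

\begin{theorem}\label{thm:norm}
Suppose Assumption~\ref{as:1} holds and $\mu\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly over unit vectors $x$, we have $|x^TEx|\le|x|^TS^\star|x|+o_P(\mu)$.
\item[(b)] If $\nu\asymp\mu$ and $\nu\le(1-\epsilon)\tau$ for a fixed $\epsilon>0$, then $\lambda_q(S)\ge\nu$ whp for every fixed $q$.
\item[(c)] If $\mu\ge c\tau$ for a constant $c>0$, then $\|E\|=\tau+o_P(\mu)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:norm}. Part (a) combines an $\ell_\infty\to\ell_2$ bound with the sparsity of small node sets. Both devices are used for independent edges by \citet{LLV}. Part (c) shows that big cliques and heavy nodes rarely meet, in the spirit of the star decomposition of \citet{KS}.

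\subsection{A row-wise expansion}

Let $s_i$ be the $i$th column of $S$. The vector $Y_i=\Theta^Ts_i$ counts the wedges from $i$ into each community. Define $x_i=\sqrt n\,N^{-1/2}G^{-1}N^{-1}Y_i$.

\begin{theorem}\label{thm:row}
In the setting of Theorem~\ref{thm:main} or Theorem~\ref{thm:trim}, there is a random orthogonal matrix $O_0$ with the following property. For all fixed $\delta,\alpha>0$ there is a constant $C$ such that, whp, all but at most $ne^{-\alpha\mu}$ nodes satisfy
\[
\|\sqrt n(\hat UO_0)_{i}-x_i^T\|\le\delta\qquad\text{and}\qquad\|x_i\|\le C .
\]
\end{theorem}

Here a single subscript on a matrix denotes a row. The proof, in Appendix~\ref{app:row}, builds on the leave-one-out method of \citet{AFWZ} and the eigenvector truncation of \citet{Zhang}. There are two new difficulties. The noise norm may be nearly as large as the signal eigenvalue, and removing one node changes entries of $S$ outside its own row and column.

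\section{Discussion}

Two questions remain. First, we have kept the restriction $n\rho=O(1)$. We expect \eqref{eq:tau} to be the threshold for growing layer degrees as well, but our arguments do not cover that case. Second, we have not described the critical window $\lambda=(1+o(1))\tau$, where signal and localized eigenvectors may mix. Finally, $J$ is the exponent of these particular estimators, and we make no claim that it is minimax.

\appendix

\section{Proofs for wedge and clique counts}

\textbf{Notation.} Throughout the appendices, Assumption~\ref{as:1} holds, $\mu\to\infty$ and $n$ is large. Constants $c,C$ may change between lines. Let $D_i=\sum_\ell d_{\ell i}$, and let $r_{\ell i}$ be the contribution of layer $\ell$ to $r_i$. Let $H_i$ be the matrix counting wedges with middle node $i$, so that $S=\sum_iH_i$, and let $\sigma_i$ be its number of nonzero rows. A superscript $(i)$ marks a quantity computed from the network $A^{(i)}$, in which all edges at $i$ are deleted. Then
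\begin{equation}\label{eq:del}
S-S^{(i)}=e_is_i^T+s_ie_i^T+H_i .
\end{equation}
For node sets $I,I'$, the matrix $S_{II'}$ is $S$ with the entries outside $I\times I'$ set to zero.

We often use three elementary facts. The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. The norm of a nonnegative matrix is monotone in its entries. A sum of independent Bernoulli variables with total mean at most $p$ reaches $k$ with probability at most $p^k/k!$. We also use the following results.
\begin{enumerate}
\item[(T1)] \citep{Fin} If $f_1,f_2,\dots$ are finitely many nonnegative functions of independent variables, and each variable enters at most two of them, then $\E\prod_jf_j\le\prod_j(\E f_j^2)^{1/2}$.
\item[(T2)] (Symmetrization and contraction; \citealp{LT}.) For independent random vectors $Z_i$,
$\E\sup_{\|x\|\le1}\sum_i(|Z_i^Tx|-\E|Z_i^Tx|)\le4(\sum_i\E\|Z_i\|^2)^{1/2}$.
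\item[(T3)] \citep{DK} Let $X,M$ be symmetric, let $\Pi$ project onto eigenvectors of $X$ with eigenvalues at most $y$, and let $M\succeq(y+g)I$ with $g>0$. Then $\|\Pi Y\|_F\le\|XY-YM\|_F/g$ for every $Y$.
\item[(T4)] (Efron--Stein; \citealp[Theorem 3.1]{BLM}.) If $\Xi$ is a function of independent variables and $\Xi^{e}$ is its value after resampling variable $e$, then $\mathrm{Var}\,\Xi\le\sum_e\E(\Xi-\Xi^e)_+^2$.
\item[(T5)] (G\"artner--Ellis; \citealp[Theorem 2.3.6]{DZ}.) If $\mu^{-1}\log\E e^{u\mu Z_n}\to F(u)$ for all real $u$, with $F$ finite and differentiable, then $Z_n$ obeys a large deviation principle with speed $\mu$ and rate $I(y)=\sup_u\{uy-F(u)\}$.
\end{enumerate}

\begin{lemma}\label{lem:tail}
The following hold for all $\ell,i,j$.
\begin{enumerate}
\item[(i)] $\E[d_{\ell i}^2e^{tr_{\ell i}}]\le C_td$ for each fixed $t>0$.
\item[(ii)] If $t=1$ or $1\le e^t\le\min(n,d^{-1/2})$, then $\E e^{tr_{\ell i}}\le1+Cd^2e^t$, and hence $\P(r_i\ge x)\le\exp(C\mu e^t-tx)$.
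\item[(iii)] $\E e^{D_i}\le e^{2Ld}$ and $\E e^{\sigma_i}\le e^{C\mu}$. Both $\E e^{S_{ij}}$ and $\E e^{(H_i\one)_j}$ are at most $e^{C\mu/n}$.
\item[(iv)] For integers $k\ge3$, $\P(\max_\ell d_{\ell i}\ge k)\le\mu(ed/k)^{k-2}$. The probability that $i$ lies in a clique of size at least $k$ is at most $k\mu(ed/k)^{k-2}$.
\item[(v)] $\P(i\in\cT)\le e^{-\alpha\mu}$ for each fixed $\alpha$ and large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $z=d_{\ell i}$. For fixed $C$,
\begin{equation}\label{eq:z}
\E z^2e^{Cz}\le\sum_{k\ge1}k^2e^{Ck}d^k/k!=O(d).
\end{equation}
Given $\cN_{\ell i}$, an edge not at $i$ adds $1$ or $2$ to $r_{\ell i}$ if it has one or two ends in $\cN_{\ell i}$, respectively. Hence $\E[e^{tr_{\ell i}}\mid\cN_{\ell i}]\le e^y$ with $y=zde^t+z^2\rho e^{2t}\le2zde^{2t}$. This gives (i). In (ii) we have both $y\le Cz$ and $y\le2z^2de^t$, so $\E e^y-1\le\E ye^y\le Cd^2e^t$.

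The bounds on $D_i$ and $S_{ij}$ hold because each is a sum of independent Bernoulli variables. Next, $\sigma_i\le\sum_\ell d_{\ell i}1\{d_{\ell i}\ge2\}$ and $(H_i\one)_j=\sum_\ell A_{\ell,ij}(d_{\ell i}-1)$. The summands have exponential moments at most $1+Cd^2$ and $1+C\rho d$, which proves (iii). The probabilities in (iv) are at most $Ld^k/k!$ and $Ld^k/(k-1)!$.

For (v), heavy nodes are covered by (ii). Condition on the edges at $i$. Then $(S^{\rm big}\one)_i$ is a sum over the $D_i$ cliques containing $i$, and each remaining edge enters at most two summands. By (T1), the conditional mean of $\mu^{(S^{\rm big}\one)_i/4}$ is at most $(1+\varepsilon)^{D_i}$, where
\[
\varepsilon=\sum_{k>\mu^{0.9}-1}(d\sqrt\mu)^k/k!\le d/\mu .
\]
Its mean is therefore at most $e^{Ld\varepsilon}\le e$. By Markov's inequality the second cutoff is exceeded with probability at most $\exp(1-\mu\sqrt{\log\mu}/4)$.
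\end{proof}

The lemma gives $\E r_i^4\le C\mu^4$, $\E D_i^4\le C(Ld)^4$ and $\E r_{\ell i}^2\le Cd^2$. It also gives, whp,
\begin{equation}\label{eq:crude}
r_{\max}\le C\mu+2\log n,\qquad\max_iD_i\le2Ld+2\log n .
\end{equation}
The entries of $\bar S-\E S$ are nonnegative, at most $\mu/n$ on the diagonal, and at most $2\mu/n^2$ elsewhere. Each entry of $SU$ is a sum over independent layers and has variance at most $C\mu/n$. Therefore
\begin{equation}\label{eq:EU}
\|\bar S-\E S\|\le3\mu/n,\qquad\E\|EU\|_F^2\le C(\mu+\mu^2/n^2).
\end{equation}

\begin{lemma}\label{lem:cyc}
If $\mu\le n^{1/5}$, then whp the following hold for every $i$.
\begin{enumerate}
\item[(i)] The entries of $s_i$ are at most $2$, and at most one equals $2$.
\item[(ii)] The row sums of $H_i$ are at most $2\max_\ell d_{\ell i}$.
\item[(iii)] At most two nodes $j$ have both $S_{ij}>0$ and $(H_i\one)_j>0$.
\end{enumerate}
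\end{lemma}

\begin{proof}
Regard edges in different layers as distinct. A union of at most four wedges with $v$ nodes, $k$ edges and $p$ layers has $k\ge2p$. If $k>v$, its expected number of copies is at most $n^vL^p\rho^k=n^{v-k}\mu^pd^{k-2p}\le C\mu^4/n$. There are boundedly many shapes, so whp no connected union of at most four wedges contains two distinct cycles.

Three wedges from $i$ to $j$ have $k=6$ and $v\le5$. So do three wedges $j-i-\cdot$ in distinct layers, which proves (ii). Two wedges from $i$ to $j$ with the same middle node have $k=4$ and $v=3$. Thus $S_{ij}=2$ forces a $4$-cycle with $j$ opposite to $i$, and two such $j$ give distinct cycles. This proves (i). Each $j$ in (iii) lies on a triangle through $i$ that is covered by two wedges. Among three such nodes, two have distinct triangles.
\end{proof}

\begin{lemma}\label{lem:ext}
Suppose $\mu\ge c\tau$. Then $\Delta\le\tau+o_P(\mu)$ and $r_{\max}\le\tau^2+o_P(\mu^2)$. The probability that a given node has $r_i>\mu^{1.9}/2$ or lies in a clique of size above $\mu^{0.9}/2$ is at most $\min(e^{-\mu^{0.9}},e^{-3\omega})$, where $\omega=c'\mu^{-0.1}\log n$ for a constant $c'>0$.
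\end{lemma}

\begin{proof}
From $\mu\ge c\tau_1$ we get $\log(\mu L)\ge(1-o(1))\log(L\log n)$. From $\mu\ge c\tau_2$ we get $\log\mu\ge(\frac12-o(1))\log\log n$. Hence
\begin{equation}\label{eq:logn}
\log n\le(\tfrac12+o(1))\,\tau\log(\mu L),\qquad\log n\le(1+o(1))\,\tau^2\log\mu .
\end{equation}
Fix $\delta>0$ and note that $\mu/d=\sqrt{\mu L}$. For $k=\lceil\tau+\delta\mu\rceil$ we have $\log(k/ed)\ge(\frac12-o(1))\log(\mu L)$, so $(k-2)\log(k/ed)\ge\log n+\delta\mu$ by \eqref{eq:logn}. Lemma~\ref{lem:tail}(iv) gives $\P(\Delta\ge k)\le\mu e^{-\delta\mu}\to0$. For $k=\lceil\mu^{0.9}/2\rceil$ we have $\log(k/ed)\ge\frac13\log(\mu L)$. The clique probability in the statement is then at most $\exp\{-c\mu^{0.9}\log(\mu L)\}$, which suffices by \eqref{eq:logn}.

Lemma~\ref{lem:tail}(ii) with $t=1$ gives $\P(r_i>\mu^{1.9}/2)\le e^{-\mu^{1.9}/3}$. If $\log n\le\mu^{3/2}$, this and \eqref{eq:crude} prove the remaining claims. Otherwise \eqref{eq:logn} gives $\log(\mu L)\ge c\sqrt\mu$, so $\mu\le\min(n,d^{-1/2})$. Taking $t=\log\mu$ and then $t=\frac12\log\mu$ yields
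\[
\P(r_i\ge\tau^2+\delta\mu^2)\le e^{C\mu^2-(\tau^2+\delta\mu^2)\log\mu},\qquad\P(r_i>\mu^{1.9}/2)\le e^{-\mu^{1.9}(\log\mu)/5}.
\]
By \eqref{eq:logn}, the first bound is $o(1/n)$ and the second is at most $\exp(-c\mu^{-0.1}\log n)$.
\end{proof}

\section{Proofs for the operator norm bounds}\label{app:norm}

\begin{lemma}\label{lem:flat}
$\E\|S-\E S\|_{\infty\to2}\le C\sqrt{n\mu}$.
\end{lemma}

\begin{proof}
By symmetry and duality we may bound the $\ell_2\to\ell_1$ norm. Assign the nodes independently and uniformly to three classes. Let $A_\ell^{pq}$ be the block of $A_\ell$ between classes $p$ and $q$, padded with zeros, and let $P_\ell^{pq}$ be its mean. Then $S-\E S$ is $27$ times the average over assignments of $Z+Z'$, where
\[
Z=\sum_\ell(A_\ell^{12}-P_\ell^{12})A_\ell^{23},\qquad Z'=\sum_\ell P_\ell^{12}(A_\ell^{23}-P_\ell^{23}).
\]
Fix an assignment. We have $\|Z'\|_{2\to1}\le\sqrt n\|Z'\|_F$ and $\E\|Z'\|_F^2\le Ln^3\rho^3=\mu d$.

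Now condition on the $A_\ell^{23}$ and put $\Sigma=\sum_\ell(A_\ell^{23})^TA_\ell^{23}$. The rows of $Z$ are independent and centered, with covariance $\preceq\rho\Sigma$. Let $I$ be the set of indices whose row sum in $\Sigma$ is at most $C'Ld$. Restricted to the columns in $I$, each row has covariance of norm at most $C'Ld\rho=C'\mu/n$. By (T2), this part of $Z$ has expected $\ell_2\to\ell_1$ norm at most $5\sqrt{C'n\mu}$.

Column $j$ of $Z$ has $\ell_1$ norm at most $r_j+dD_j$. The other columns therefore contribute at most $\{\sum_{j\notin I}(r_j+dD_j)^2\}^{1/2}$. If $j\notin I$ then $D_j+r_j>C'Ld$. Since $Ld\ge\mu/C_0$, this has probability at most $e^{-\mu}$ when $C'$ is large. By Cauchy--Schwarz the expected contribution is $O(\sqrt n)$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $\eta=\mu^{-0.95}$. Whp, $\|S^\circ_{TT}\|\le C\mu^{0.975}$ for all node sets $T$ with $|T|\le\eta n$.
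\end{lemma}

\begin{proof}
Let $\Phi(T)=\sum_{\ell,k}(|\cN_{\ell k}\cap T|-1)_+$. For $1\le|T|=t\le\eta n$ put $y=e\eta n/t\ge e$. Since $yt\rho=e\eta d\le1$,
\[
\E y^{(|\cN_{\ell k}\cap T|-1)_+}\le1+\sum_{j\ge2}y^{j-1}(t\rho)^j/j!\le1+y(t\rho)^2 .
\]
By (T1), $\E y^{\Phi(T)/2}\le\exp(e\eta\mu t/2)$. There are at most $(y/\eta)^t$ sets of size $t$. With $h=4\eta\mu=4\mu^{0.05}$, the probability that one of them has $\Phi(T)\ge ht$ is at most
\[
\big(\eta^{-1}y^{1-2\eta\mu}e^{e\eta\mu/2}\big)^t\le\big(\eta^{-1}e^{1-\eta\mu/2}\big)^t .
\]
The sum over $t\ge1$ tends to zero. So whp $\Phi(T)\le h|T|$ whenever $|T|\le\eta n$.

Work on this event. We may assume that $T$ has no heavy node. Since $j\le2(j-1)$ for $j\ge2$, each nonempty $T'\subseteq T$ has a node lying in at most $2h$ cliques that contain another node of $T'$. Order $T$ by removing such nodes one at a time. Call the last node of $\cN_{\ell k}\cap T$ the root of that clique. Each node is then a non-root member of at most $2h$ cliques.

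The part of $S^\circ_{TT}$ that joins two non-root members has row sums at most $2h\mu^{0.9}$. The rest is $X+X^T$, where $X_{jo}$ counts the non-big cliques with root $o$ and non-root member $j$. The row sums of $X$ are at most $2h$ and its column sums at most $\mu^{1.9}$. Hence $\|S^\circ_{TT}\|\le2h\mu^{0.9}+2\sqrt{2h\mu^{1.9}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(a)]
Write $x=x'+x''$, where $x''$ holds the entries of absolute value above $(\eta n)^{-1/2}$. Its support $T$ has size at most $\eta n$. With $E_0=S-\E S$,
\[
|x^TE_0x|\le2\|E_0x'\|+|x''^TE_0x''|\le\frac{2\|E_0\|_{\infty\to2}}{\sqrt{\eta n}}+\|S^\circ_{TT}\|+|x|^TS^\star|x|+\eta\mu .
\]
Apply Lemmas~\ref{lem:flat} and~\ref{lem:small} and \eqref{eq:EU}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(b)]
Here $\mu\le C\tau\le\log n$. Taking traces in Assumption~\ref{as:1}, we find communities $a,b$, possibly equal, and a set $\mathcal L$ of at least $cL$ layers with $B_{\ell,ab}\ge c$. Choose $q$ disjoint groups of nodes. Each group consists of three disjoint sets of size $\lceil cn\rceil$, with $I_1,I_3$ in community $a$ and $I_2$ in community $b$. Using only the edges inside a group, we will find whp a unit vector $x\ge0$, supported on $O(\log^2n)$ of its nodes, with $x^TSx\ge\nu$. We use the bound $\P(\mathrm{Bin}(m,p)\ge k)\ge(mp/k)^ke^{-2mp}$, valid for $1\le k\le m$ and $p\le1/2$.

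\emph{Case $\tau=\tau_1$.} Fix a layer in $\mathcal L$ and let $k=\lceil\nu\rceil+1$, so that $k/d\le C\sqrt{L\log n}$. Independently, each node of $I_2$ has at least $k$ neighbors in $I_1$ with probability at least
\[
c(cd/k)^k\ge\exp\{-(\tfrac12+o(1))\nu\log(L\log n)\}\ge n^{-1+\epsilon/2}.
\]
Whp some node does. Let $x$ be the normalized indicator of $k$ of these neighbors. Then $x^TSx\ge k-1\ge\nu$.

\emph{Case $\tau=\tau_2$.} Let $k=\lceil\nu^2\rceil$. By Chebyshev's inequality, whp at least $cLnd$ pairs $(\ell,v)\in\mathcal L\times I_2$ are such that $v$ has a neighbor in $I_3$ in layer $\ell$. Condition on the edges between $I_2$ and $I_3$. Independently, each $i\in I_1$ has $A_{\ell,iv}=1$ for at least $k$ of these pairs with probability at least
\[
(c\mu/k)^ke^{-C\mu}=\exp\{-(1+o(1))\nu^2\log\mu\}\ge n^{-1+\epsilon/2},
\]
because $\log\mu\le(\frac12+o(1))\log\log n$. Whp some $i$ does. Let the integer vector $y$ count the other ends of $k$ resulting wedges, and take $x=(e_i+y/\|y\|)/\sqrt2$. Then $x^TSx\ge s_i^Ty/\|y\|\ge\|y\|\ge\sqrt k\ge\nu$.

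Finally condition on all edges inside groups. Whp their degrees obey \eqref{eq:crude}. For $j,j'$ in different groups, the conditional mean of $S_{jj'}$ is then at most $Ln\rho^2+2\rho(2Ld+2\log n)\le C(\log n)/n$. So whp $S$ vanishes between the $q$ supports, and Courant--Fischer gives $\lambda_q(S)\ge\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}(c)]
The lower bound is trivial along subsequences with $\tau=o(\mu)$. When $\tau\asymp\mu$ it follows from (b) and $\|E\|\ge\lambda_{K+1}(S)$. By (a), it remains to prove $\|S^\star\|\le\tau+o_P(\mu)$. If $\mu>\log^2n$, then $S^\star=0$ whp by Lemma~\ref{lem:ext}. So assume $\mu\le\log^2n$. Then Lemma~\ref{lem:cyc} applies and $\omega\ge c'\log^{0.8}n$.

\emph{Step 1: Exceptional nodes rarely meet.} For a sub-network $A'$, let $\cX(A')$ consist of the nodes that, in $A'$, lie in a clique of size above $\mu^{0.9}/2$, have row sum above $\mu^{1.9}/2$, or are joined by a wedge to a node with such a row sum. This set can only shrink when edges are deleted. By Lemma~\ref{lem:ext}, Markov's inequality and \eqref{eq:crude}, $|\cX(A)|\le ne^{-2\omega}$ whp. Let $A^{(\ell,k)}$ be the network without the layer-$\ell$ edges at $k$, and put $m=\lceil2\log n/\omega\rceil\asymp\mu^{0.1}$. We claim that whp:
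\begin{enumerate}
\item[(N1)] each clique $\cN_{\ell k}$ has at most $m$ members in $\cX(A^{(\ell,k)})$;
\item[(N2)] each node $i$ lies in at most $m$ cliques that meet $\cX(A^{(i)})$.
\end{enumerate}
Given the reduced network, each count is a sum of independent Bernoulli variables. On the events just described, the conditional mean is at most $de^{-2\omega}$ in (N1), and at most $\rho|\cX(A)|\max_jD_j\le e^{-\omega}$ in (N2). Whether the conditional mean obeys its bound depends only on the reduced network. The probability that it does and yet the count reaches $m$, summed over all cases, is at most $nL(de^{-2\omega})^m+ne^{-\omega m}\le2n\mu e^{-\omega m}\to0$. This proves the claim.

\emph{Step 2: Consequences.} By \eqref{eq:del} and Lemma~\ref{lem:cyc}, deleting edges at one node lowers any other row sum by at most $2+2\Delta\le\mu^{1.9}/2$. It also removes at most one member from each clique, apart from the cliques it empties. By (N1), a clique therefore has at most $m$ members that are heavy or lie in another big clique. By (N2), a node lies in at most $m$ cliques that are big or contain another heavy node. With $\cH$ the set of heavy nodes, it follows that
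\begin{equation}\label{eq:toH}
\textstyle\sum_{j\in\cH}S_{ij}\le m^2\quad\text{for all }i .
\end{equation}
Let $\mathcal E_i$ be the set of $j$ with $S_{ij}>0$ that lie in a big clique or are joined by a wedge to a heavy node other than $i$. If $j\in\mathcal E_i$ and $(H_i\one)_j=0$, then that clique or wedge is not centered at $i$, so $j\in\cX(A^{(i)})$. By (N2) and Lemma~\ref{lem:cyc},
\begin{equation}\label{eq:toE}
\textstyle\sum_{j\in\mathcal E_i}S_{ij}\le m\Delta+4 .
\end{equation}

\emph{Step 3: Norm bounds.} Let $\cC$ be the set of non-heavy members of big cliques, and $\cR$ the set of nodes outside $\cH\cup\cC$. Then
\[
S^\star=\big[S^{\rm big}_{\cC\cC}+S_{\cH\cR}+S_{\cR\cH}\big]+S_{\cH\cH}+S_{\cH\cC}+S_{\cC\cH}.
\]
By \eqref{eq:toH} and \eqref{eq:toE}, $\|S_{\cH\cH}\|\le m^2$ and $\|S_{\cH\cC}\|^2\le m^2(m\Delta+4)=O(\mu^{1.3})$. If $X$ is the incidence matrix of nodes and big cliques, the row sums of $X^TX$ give
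\[
\|S^{\rm big}_{\cC\cC}\|\le\|XX^T\|=\|X^TX\|\le\Delta+m^2 .
\]
The row sums of $S_{\cH\cR}S_{\cR\cH}$ give
\[
\|S_{\cH\cR}\|^2\le\max_i\Big\{\sum_jS_{ij}^2+m^2\sum_{j\in\mathcal E_i}S_{ij}\Big\}\le r_{\max}+2+O(\mu^{1.3}).
\]
The matrix in square brackets is block diagonal, with blocks $\cC$ and $\cH\cup\cR$. Hence $\|S^\star\|\le\max(\Delta,\sqrt{r_{\max}})+o(\mu)$ whp, and Lemma~\ref{lem:ext} completes the proof.
\end{proof}

\section{Proof of the row-wise expansion}\label{app:row}

We treat both estimators together. Let $S'$ be $S$ or $S^{\rm tr}$. In the first case $\cT$ is understood to be empty.

\emph{Step 1: Global bounds.} Call a node \emph{spoiled} if it lies on a wedge with an end in $\cT$. Nodes in $\cT$ are spoiled. There are at most $\sum_{j\in\cT}(1+2r_j)$ spoiled nodes. By Lemma~\ref{lem:tail}(v) and Cauchy--Schwarz, their expected number is at most $ne^{-\alpha\mu}$ for every fixed $\alpha$. If $i$ is not spoiled, deleting its edges destroys no wedge ending in $\cT$, and so leaves $\cT$ unchanged. In that case $S'-S'^{(i)}$ is given by \eqref{eq:del}, and the $i$th row of $S'$ is $s_i^T$.

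We claim that, for a constant $\epsilon_1>0$,
\begin{equation}\label{eq:glob}
\|S'-\bar S\|\le(1-3\epsilon_1)\lambda\ \ \text{whp},\qquad\|(S'-\bar S)U\|_F=O_P(\sqrt\mu+\mu/n).
\end{equation}
For $S$ this follows from Theorem~\ref{thm:norm}(c) and \eqref{eq:EU}. For $S^{\rm tr}$, let $\Pi$ be the coordinate projection onto $\cT^c$. The row sums of $\Pi S^\star\Pi$ are at most $\mu/\sqrt{\log\mu}$, so $\|\Pi E\Pi\|=o_P(\mu)$ by Theorem~\ref{thm:norm}(a). Also $\|\bar S-\Pi\bar S\Pi\|\le2\mu\sqrt{|\cT|/n}=o_P(\mu)$. Finally $\|(S-S')U\|_F^2\le Cn^{-1}\sum_{i\text{ spoiled}}r_i^2=o_P(1)$ by Cauchy--Schwarz. This proves \eqref{eq:glob}.

By \eqref{eq:glob}, $\lambda_K(S')\ge\lambda_K(U^TS'U)\ge(1-o_P(1))\lambda$, while whp the remaining $n-K$ eigenvalues have absolute value at most $(1-3\epsilon_1)\lambda$. Put
\[
M_0=U^T\bar SU=N^{1/2}GN^{1/2},\quad O=\hat U^TU,\quad V^*=\sqrt nU,\quad V=\sqrt n\hat UO,\quad W=V-V^*,
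\]
and let $O_0$ be the orthogonal polar factor of $O$. Note that $x_i^T=s_i^TV^*M_0^{-1}$. By (T3),
\begin{equation}\label{eq:l2}
\tfrac12\|\hat UO_0-U\|_F^2\le\|(I-\hat U\hat U^T)U\|_F^2=\|W\|_F^2/n=O_P(\mu^{-1}+n^{-2}).
\end{equation}
Thus $O=O_0+o_P(1)$, and $S'V=VM$ with $M=M_0+O^{-1}\hat U^T(S'-\bar S)U=M_0+o_P(\mu)$.

If $\mu>n^2$, then \eqref{eq:l2} and \eqref{eq:EU} show that $\sqrt n(\hat UO_0)_i$ and $x_i^T$ both equal $V_i^*+o_P(1)$ uniformly in $i$, which proves the theorem. Assume from now on that $\mu\le n^2$, and set
\[
(\bar s,\bar h,\bar r)=\begin{cases}(2,\ \mu/\sqrt{\log\mu},\ 2\mu^2)&\text{if }\mu\le n^{1/5},\\(\mu^{0.6},\ \mu^{0.6},\ C\mu)&\text{if }n^{1/5}<\mu\le n^2.\end{cases}
\]
In both cases
\begin{equation}\label{eq:smallp}
\bar s/\mu\to0,\qquad\bar s\bar h^2/\mu^2\to0,\qquad\bar s\bar h\bar r/\mu^3\to0 .
\end{equation}
There is an event $\cG$ of probability $1-o(1)$ on which the following hold.
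\begin{itemize}
\item The first bound in \eqref{eq:glob} holds, and $\|W\|_F^2/n$ and $\|M-M_0\|/\mu$ are bounded by a deterministic null sequence.
\item All $S_{ij}\le\bar s$, and $r_j\le\bar r$ for all $j\notin\cT$.
\item The row sums of each $H_i$ are at most $2\max_\ell d_{\ell i}$ in the first case, and at most $\bar h$ in the second.
\end{itemize}
In the first case the last two items follow from Lemmas~\ref{lem:cyc} and~\ref{lem:ext} or the definition of $\cT$. In the second they follow from Lemma~\ref{lem:tail}(iii) and \eqref{eq:crude}. We now work on $\cG$.

\emph{Step 2: Truncation.} For $R>0$ chosen below, let $\phi$ project each row of a matrix onto the ball of radius $R$. This map is $1$-Lipschitz. Put $z_i=(\|W_i\|-R)_+$ and $g_i=\|(S'\phi(W))_i\|/\mu$. From $W=S'(V^*+W)M^{-1}-V^*$ we obtain
\begin{equation}\label{eq:rec}
\|W_i\|\le C_1(1+r_i/\mu+g_i)+\|M^{-1}\|(S'z)_i ,
\end{equation}
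where $C_1\ge\mu\|M^{-1}\|$ depends only on $c_0$. Fix $\delta\in(0,1/2)$ and $\alpha>0$. By Lemma~\ref{lem:tail}, there is a constant $\beta$ with $\P(\max(r_i,\sigma_i)>\beta\mu)\le e^{-3\alpha\mu}$. Take $R=C_1(\beta+2)$. Constants other than $C_1$ may now depend on $\delta$ and $\alpha$.

Let $W^{(i)}=\hat U^{(i)}\hat U^{(i)T}V^*-V^*$, where $\hat U^{(i)}$ holds eigenvectors for the $K$ largest eigenvalues of $S'^{(i)}$. Put $f^{(i)}_j=\min(R,\|W_j^{(i)}\|)$. Call $i$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $i$ is not spoiled, $\max(r_i,\sigma_i)\le\beta\mu$, and the row sums of $H_i$ are at most $\bar h$;
\item[(R2)] $s_i^Tf^{(i)}\le\delta\mu$.
\end{enumerate}

\emph{Step 3: Few nodes are irregular.} By Step 1, the choice of $\beta$, and Lemma~\ref{lem:tail}(iv), the expected number of nodes violating (R1) on $\cG$ is at most $3ne^{-3\alpha\mu}$. Under (R1) we have $\|s_i\|^2\le\bar s\beta\mu$, so $\|S'-S'^{(i)}\|\le2\|s_i\|+\bar h=o(\mu)$. Weyl's inequality gives $\lambda_K(S')-\lambda_{K+1}(S'^{(i)})\ge\epsilon_1\lambda$. By (T3),
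\begin{equation}\label{eq:loo}
\|W-W^{(i)}\|_F\le\sqrt{2n}\,\|(I-\hat U^{(i)}\hat U^{(i)T})\hat U\|_F\le C\mu^{-1}\|(S'-S'^{(i)})V\|_F .
\end{equation}
In particular, (R1) implies $\|f^{(i)}\|\le\xi\sqrt n$ for a deterministic sequence $\xi\to0$.

Write $s_i^Tf^{(i)}=\sum_{\ell}\sum_{k\ne i}A_{\ell,ik}y_{\ell k}$, where $y_{\ell k}=\sum_{j\in\cN_{\ell k}\setminus\{i\}}f_j^{(i)}$ is a function of $A^{(i)}$. Let $t=(3\alpha+1)/\delta$ and $q_j=\sum_\ell d_{\ell j}e^{tR(1+r_{\ell j})}$. Since $e^{ty_{\ell k}}-1\le ty_{\ell k}e^{tRd_{\ell k}}$, and $d_{\ell k}\le1+r_{\ell j}$ for $j\in\cN_{\ell k}$,
\[
Q_i:=\rho\sum_{\ell}\sum_{k\ne i}(e^{ty_{\ell k}}-1)\le t\rho\,\|f^{(i)}\|\,\|q\| .
\]
Lemma~\ref{lem:tail}(i) gives $\E q_j^2\le C(Ld)^2$, so we may add the event $\|q\|\le\xi^{-1/2}\sqrt nLd$ to $\cG$. Then $\cG$ and (R1) imply $Q_i\le t\sqrt\xi\mu\le\mu$. As $Q_i$ is a function of $A^{(i)}$, a conditional Chernoff bound gives
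\[
\P\big(Q_i\le\mu,\ s_i^Tf^{(i)}>\delta\mu\big)\le e^{\mu-t\delta\mu}=e^{-3\alpha\mu}.
\]
By Cauchy--Schwarz, $\Gamma=\sum_{i\text{ irregular}}(1+r_i/\mu)^2$ therefore satisfies
\begin{equation}\label{eq:Gam}
\E[\Gamma1_\cG]\le Cne^{-3\alpha\mu/2}.
\end{equation}

\emph{Step 4: A contraction for the excess $z$.} Let $i$ be regular. We have $s_i^TV=V_iM$, $\|V_j\|\le C+z_j$ and $\|H_i\one\|\le\bar h\sqrt{\beta\mu}$. Hence \eqref{eq:del} gives
\[
\|(S'-S'^{(i)})V\|_F\le C\mu(1+z_i)+C\bar h\sqrt\mu+\|H_iz\| .
\]
By (R2), $g_i\le\delta+\|s_i\|\|W-W^{(i)}\|_F/\mu$. With \eqref{eq:loo} and \eqref{eq:smallp}, this yields
\begin{equation}\label{eq:g}
g_i\le2\delta+\zeta_i,\qquad\zeta_i=C\sqrt{\bar s/\mu}\,\big(z_i+\|H_iz\|/\mu\big).
\end{equation}
Set $\zeta_i=0$ for irregular $i$. For regular $i$, the matrix $H_i$ vanishes on the rows and columns in $\cT$. By Cauchy--Schwarz and $\sum_iH_i=S$,
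\[
\sum_{i\text{ regular}}\|H_iz\|^2\le\bar h\sum_{i\text{ regular}}\sum_{j,k}(H_i)_{jk}z_k^2\le\bar h\sum_{k\notin\cT}r_kz_k^2\le\bar h\bar r\|z\|^2 .
\]
So $\|\zeta\|=o(1)\|z\|$ by \eqref{eq:smallp}.

For regular $i$, \eqref{eq:rec}, \eqref{eq:g} and the choice of $R$ give $z_i\le C_1\zeta_i+\|M^{-1}\|(S'z)_i$. For irregular $i$, we have $g_i\le Rr_i/\mu$, so $z_i\le C(1+r_i/\mu)+\|M^{-1}\|(S'z)_i$. The support of $z$ has size at most $\|W\|_F^2/R^2=o(n)$, which implies $\|\bar Sz\|=o(\mu)\|z\|$. Since $\|M^{-1}\|\le(1+o(1))/\lambda$, \eqref{eq:glob} gives $\|M^{-1}\|\|S'z\|\le(1-2\epsilon_1)\|z\|$. Altogether
\[
\|z\|\le C\sqrt\Gamma+(1-\epsilon_1)\|z\|,\qquad\text{so that}\qquad\|z\|^2\le C\Gamma .
\]

\emph{Step 5: Conclusion.} For regular $i$ we have $\|x_i\|\le C$ and $V_i-x_i^T=s_i^TV^*(M^{-1}-M_0^{-1})+s_i^TWM^{-1}$. Therefore
\[
\|V_i-x_i^T\|\le o(1)+C_1\big(2\delta+\zeta_i+(S'z)_i/\mu\big).
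\]
At most $\Gamma+C\|z\|^2\le C\Gamma$ nodes are irregular or have $\zeta_i+(S'z)_i/\mu>\delta$. By \eqref{eq:Gam} this number is whp at most $ne^{-\alpha\mu}$. For every other node, $\sqrt n(\hat UO_0)_i=V_iO^{-1}O_0$ is within $4C_1\delta$ of $x_i^T$. Since $C_1$ does not depend on $\delta$, Theorem~\ref{thm:row} follows.\qed

\section{Proofs of the clustering results}\label{app:clust}

\begin{lemma}\label{lem:cgf}
If $\theta_i=a$, then $\log\E e^{t^TY_i}=\Lambda_a(t)+O(\mu/n)$ uniformly over bounded $t$.
\end{lemma}

\begin{proof}
Let $Y_{\ell i}$ be the contribution of layer $\ell$ and let $z=d_{\ell i}$. Given $\cN_{\ell i}$, the exponent $t^TY_{\ell i}$ is linear in the other edges. Using $\log(1+x)=x+O(x^2)$, and treating the $O(z^2)$ pairs inside $\cN_{\ell i}\cup\{i\}$ as an error,
\[
\log\E[e^{t^TY_{\ell i}}\mid\cN_{\ell i}]=\sum_{k\in\cN_{\ell i}}\psi_{\ell\theta_k}(t)+O(z^2\rho).
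\]
Both terms are $O(z)$. By \eqref{eq:z},
\[
\E e^{t^TY_{\ell i}}=\prod_{k\ne i}\big\{1+\rho B_{\ell,a\theta_k}(e^{\psi_{\ell\theta_k}(t)}-1)\big\}+O(\rho d).
\]
Since $\psi_{\ell b}(t)=O(d)$, the logarithm of the right side is $\sum_b\rho n_bB_{\ell,ab}(e^{\psi_{\ell b}(t)}-1)+O(\rho d)$. Sum over $\ell$ and use $L\rho d=\mu/n$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:trim}]
\emph{Part (a).} The subspace bound is \eqref{eq:l2}. The K-means step is standard \citep{LR}. We may cluster the rows of $\tilde V=\sqrt n\hat UO_0$ instead of those of $\hat U$. The rows of $V^*$ take the values $v_a=\sqrt{n/n_a}\,e_a$, which are at least $1$ apart. Since $V^*$ is a feasible fit, the centers $\hat v_a$ of a $\kappa$-approximate solution satisfy
\[
\sum_i\|\hat v_{\hat\theta_i}-v_{\theta_i}\|^2\le2(\kappa+1)\|\tilde V-V^*\|_F^2=O_P(n/\mu+1/n).
\]
After relabeling, $\hat v_a=v_a+o_P(1)$ for all $a$, uniformly over solutions. Whp each mis-clustered node then contributes at least $1/4$ to the sum, and this labeling attains the minimum in $\err$. The term $1/n$ is at most $n/\mu$ if $\mu\le n^2$. If $\mu>n^2$, whp no node is mis-clustered. This proves (a).

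\emph{Part (b).} For $\theta_i=a$ and $b\ne a$, direct computation gives
\[
Z_{ib}:=\tfrac12\big(\|x_i-v_a\|^2-\|x_i-v_b\|^2\big)=w_{ab}^TY_i-\gamma_{ab}.
\]
Fix $\delta,\alpha>0$. By Theorem~\ref{thm:row} and the convergence of the centers, whp the following holds for every proper solution and all but $ne^{-\alpha\mu}$ nodes:
\begin{equation}\label{eq:sand}
\max_{b\ne\theta_i}Z_{ib}>\delta\ \Longrightarrow\ \hat\theta_i\ne\theta_i\ \Longrightarrow\ \max_{b\ne\theta_i}Z_{ib}\ge-\delta .
\end{equation}
Let $F_{ab}(u)=\mu^{-1}\Lambda_a(u\mu w_{ab})-u\gamma_{ab}$. Since $\|\mu w_{ab}\|\le C$, Lemma~\ref{lem:cgf} gives $\mu^{-1}\log\E e^{u\mu Z_{ib}}=F_{ab}(u)+o(1)$. The function $F_{ab}$ is convex and vanishes at $0$, and its first two derivatives are bounded on compact sets, uniformly in $n$. From $\nabla\Lambda_a(0)=NGe_a$ we get
\[
F_{ab}'(0)=-\tfrac12(n/n_a+n/n_b)\le-2 .
\]
For a small fixed $u>0$ we thus have $F_{ab}(u)\le-3u/2$. Hence $J\ge c\mu$ and $\P(Z_{ib}\ge-1)\le e^{-u\mu/3}$. Part (b) follows from \eqref{eq:sand} with $\delta=\alpha=1$ and Markov's inequality.

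\emph{Part (c), upper bound.} We have $w_{ab}^TNGe_b=n/n_b\ge1$, and $NGe_b$ is nonnegative with $\ell_1$ norm at most $\mu$. So some coordinate of $\mu w_{ab}$ is at least $1$. The inequality $e^x-1\ge x$ gives $\Lambda_a(t)\ge\sum_{b'}n_{b'}G_{ab'}(e^{t_{b'}}-1)$, and Assumption~\ref{as:2} gives $n_{b'}G_{ab'}\ge c\mu$. Therefore
\begin{equation}\label{eq:coer}
F_{ab}(u)\ge ce^u-C(1+u)\qquad(u\ge0).
\end{equation}
In particular $J=\mu\min_{a\ne b}\sup_{u\ge0}\{-F_{ab}(u)\}\le C\mu$.

By Arzel\`a--Ascoli, it suffices to argue along subsequences on which each $F_{ab}$ and its derivative converge locally uniformly. By (T5), $Z_{ib}$ obeys a large deviation principle with a convex rate $I_{ab}$. By \eqref{eq:coer} and $F_{ab}'(0)\le-2$, this rate is finite, nondecreasing and continuous on $(-2,\infty)$, and $J/\mu\to\min_{a\ne b}I_{ab}(0)$. Given $\epsilon'\in(0,\epsilon/8)$, we can therefore choose $\delta$ so that for large $n$
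\[
\P(Z_{ib}\ge-\delta)\le e^{-(1-\epsilon')J}\ \text{ for all }a\ne b,\qquad\P(Z_{ib}>\delta)\ge e^{-(1+\epsilon')J}\ \text{ for some }a\ne b .
\]
Choose $\alpha$ with $\alpha\mu\ge2J$. By \eqref{eq:sand} and Markov's inequality, $\err(\hat\theta)\le e^{-(1-2\epsilon')J}$ whp. If $J\ge(1+\epsilon)\log n$, this is less than $1/n$, so $\err(\hat\theta)=0$.

\emph{Part (c), lower bound.} Suppose $J\le(1-\epsilon)\log n$, so that $\mu\le C\log n$. For the pair $(a,b)$ just found, let $\Xi=\#\{i:\theta_i=a,\ Z_{ib}>\delta\}$. Then $\E\Xi\ge c_0ne^{-(1+\epsilon')J}\ge n^{\epsilon/2}$.

Resampling one edge variable changes at most $2\Delta+2$ of the vectors $Y_i$. It changes a given $Y_i$ only by deleting one of at most $2r_i$ edges, or by adding one of at most $\sum_kD_k+nD_i$ edges. Each such addition has probability at most $\rho$. Only nodes counted in $\Xi$ contribute to $(\Xi-\Xi^e)_+$, so (T4) gives
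\[
\mathrm{Var}\,\Xi\le\E\Big[\Xi\,(2\Delta+2)\big(2r_{\max}+2d\max_jD_j\big)\Big].
\]
We have $\Delta\le r_{\max}+1$. By Lemma~\ref{lem:tail}, $r_{\max}+d\max_jD_j$ exceeds $C\log n+x$ with probability at most $n^{-3}e^{-cx}$. Hence $\mathrm{Var}\,\Xi\le C(\log n)^2\,\E\Xi+o(1)$, and $\Xi\ge\E\Xi/2$ whp. Now \eqref{eq:sand} gives $\err(\hat\theta)\ge e^{-(1+2\epsilon')J}$ whp. Since $\epsilon'$ is arbitrary, (c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Apply Theorem~\ref{thm:norm}(b) with $q=K$ and $\nu=(1+\epsilon)\lambda\le(1-\epsilon^2)\tau$. Under either ordering, whp all eigenvalues belonging to $\hat U$ are at distance at least $\epsilon\lambda$ from $\lambda$. Since $(S-\lambda I)u=Eu$ and $\mu\le\log n$, \eqref{eq:EU} gives
\[
\|\hat U^Tu\|\le\|Eu\|/(\epsilon\lambda)=O_P(\mu^{-1/2}).
\]

Let $\hat\theta$ be an exact K-means solution and let $c\le c_0$ be a small constant. If $\err(\hat\theta)\ge c$, we are done. Otherwise, recall that $u$ is constant on communities and has entries of size at most $(c_0n)^{-1/2}$. So some vector $\hat u$ that is constant on the estimated clusters has $\|\hat u-u\|^2\le4c/c_0$. Let $\Pi$ project onto the vectors that are constant on the estimated clusters. It has rank at most $K$ and its range contains $\hat u$. For small $c$, the minimum of the K-means objective is therefore whp
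\[
\|(I-\Pi)\hat U\|_F^2=K-\mathrm{tr}(\Pi\hat U\hat U^T)\ge1-\|\hat U^T\hat u\|^2/\|\hat u\|^2\ge\tfrac12 .
\]
Placing all centers at the origin and all nodes in one cluster has objective $K$. This solution is proper and $2K$-approximate, and its error is at least $c_0$.
\end{proof}

\end{document}
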